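# Ranking Accuracy and Stable Identifiability in Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward functions are commonly learnt from comparisons between trajectories, and judged by how many held-out comparisons they get right. However, comparisons are ordinal, whereas policy optimisation needs cardinal information. Existing guarantees for sampled comparisons obtain this information from an assumed noise model or an assumed density for the data. In this work, we show that discounting supplies it. Suppose that the sampling policy mixes well within the effective horizon, and that returns have bounded kurtosis. We prove that two reward functions then rank a random pair of trajectories in opposite ways with probability at least a constant times the angle between them, measured after removing potential shaping. The constant does not depend on the size of the environment, the angle may be arbitrarily small, and the two discount rates may differ. In every fixed irreducible environment, the constant tends to the optimal value $1/\pi$ as the discount rates tend to one. It follows that regret is at most linear in ranking error, even under new dynamics. It also follows that $N$ random noiseless comparisons recover a $d$-dimensional reward at the minimax rate $d/N$, and that recovery is stable under arbitrary mislabelling.

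## 1. Introduction

A reward function for a complex task is often learnt by showing a person pairs of trajectories and asking which is better (Christiano et al., 2017). The learnt reward is then usually evaluated by its accuracy on further comparisons. However, a comparison reveals only the sign of a difference in return, and an agent that maximises expected return also needs its size. It is therefore unclear why an accurate reward function should be a good one.

Skalse et al. (2023) study this gap through the *invariances* of reward learning data. They show that if the labeller's mistakes follow a Boltzmann law, then infinitely many comparisons determine the reward up to harmless transformations. The cardinal information in that result is carried by the noise. For noiseless comparisons they obtain only a partial description, and they note that such data need not determine optimal behaviour. They ask what these comparisons determine exactly. They also ask what happens when the data are finite, when the labeller is misspecified, and when trajectories have bounded length.

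The last three questions concern reward functions that agree on *most* comparisons, so they call for an inequality. Let $K$ be the probability that two reward functions rank a random pair of trajectories in opposite ways. Let $\theta$ be the angle between them once potential shaping is removed. Our main result (§3) is that

$$K\ge c\,\theta$$

whenever the horizon is long compared with the relaxation time of the sampling policy and the returns are not dominated by rare events. Neither condition can be dropped. When the kurtosis of the returns is close to that of a Gaussian, $c$ can be taken arbitrarily close to the optimal value $1/\pi$. In §4, we use this inequality to answer the three questions in this regime.

The difficulty lies in small angles. A central limit theorem gives $K\approx\theta/\pi$, with an additive error that depends on the discount rate and does not shrink with $\theta$. That estimate says nothing about reward functions that are closer than this error, so it yields neither identifiability nor a learning rate. Our bound holds at a fixed discount rate for all angles at once.

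### 1.1 Related Work

Ordinal data can be ambiguous. Besides the results of Skalse et al. (2023), Knox et al. (2022) show that noiseless comparisons of partial returns can fail to identify optimal policies. Ge et al. (2024) show that a linear utility cannot in general be estimated from passively collected noiseless comparisons. For a patient agent who ranks *all* streams over a discrete set of outcomes, utility is known to be cardinally unique (*Consumption Smoothing and Discounting*, Mathematics of Operations Research). We consider Markov environments, sampled trajectories, and approximate agreement.

For Gaussian vectors, the identity $K=\theta/\pi$ is due to Sheppard (1899). Bounds of the form $K\ge c\theta$ are known for log-concave distributions (Balcan & Long, 2013), and for distributions whose planar marginals have densities bounded below near the origin (Diakonikolas et al., 2020). Continuously distributed data also underlie the maximum score estimator (Manski, 1985) and the fast rates of Jourdan et al. (2025). Such assumptions are not available for returns. Already with one state and two actions, the return is a Bernoulli convolution. Its law can be singular even for discount rates above $1/2$ (Erdős, 1939), and proving that it has a density is a delicate arithmetic problem (Varjú, 2019). Our proof does not need the returns to have a density.

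The two sides of our inequality belong to two families of reward metrics. The angle is a variant of the episode return correlation of Gleave et al. (2021), and uses a value-function canonicalisation like that of Skalse et al. (2024). Canonicalised distances bound regret, but computing them requires the true reward. The disagreement $K$ is essentially the Trajectory Alignment Coefficient of Muslimani et al. (2025; 2026), which requires only labels. We show that the second quantity bounds the first. Pukdee et al. (2026) bound accuracy in terms of estimation error, which is the opposite direction. Fluri et al. (2025) relate cardinal errors to regret.

Our proof borrows two ideas. The first is that the projection entropy of a self-similar measure on the line is at most its Lyapunov exponent (see Feng & Hu, 2009). Lemma B.2 is a Markov version of this fact. The second is the theory of operator-self-decomposable laws (Urbanik, 1972; Yamazato, 1983). The new step is to show that the entropy bound is nearly attained at a coarse scale, and that this controls every finer scale.

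### 1.2 Preliminaries

An *environment* has finite sets of states $\mathcal S$ and actions $\mathcal A$, transition distributions $\tau$, and an initial distribution $\mu_0$. An *objective* is a reward function $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$ together with a discount rate $\gamma\in(0,1)$. A trajectory with transitions $x_t=(S_t,A_t,S_{t+1})$ has *return* $G=\sum_{t\ge0}\gamma^tR(x_t)$. Primes denote the corresponding quantities for a second objective $(R',\gamma')$. We write $\rho$ for policies, and keep $\pi$ for the constant.

Data are collected by a *sampling policy* $\rho_0$. We assume that its state transition matrix $P$ is irreducible, with stationary distribution $\mu$. Let

$$q(s,a,s')=\mu(s)\,\rho_0(a\mid s)\,\tau(s'\mid s,a).$$

A transition is *covered* if $q$ is positive on it. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$. Unless stated otherwise, a single random trajectory starts from $\mu$ and follows $\rho_0$.

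The *relaxation time* is the least $T\ge1$ such that $\|v\|\le T\|v-Pv\|$ for every $v:\mathcal S\to\mathbb R$ of $\mu$-mean zero (cf. Chatterjee, 2023). It is finite for every irreducible chain, including periodic ones, and is at most a constant times the mixing time.

*Potential shaping* adds $\gamma\Phi(s')-\Phi(s)$ to the reward, for some $\Phi:\mathcal S\to\mathbb R$ (Ng et al., 1999). A *mask* of a set of transitions changes the reward arbitrarily on that set.

## 2. Our Framework

We first define a distance between objectives and a distance between the data they generate. Stability means that the second bounds the first.

### 2.1 The Angle Between Objectives

Let $V(s)=\mathbb E[G\mid S_0=s]$, and define the *canonical reward*

$$D(s,a,s')=R(s,a,s')+\gamma V(s')-V(s).$$

The variables $D(x_t)$ are martingale differences, and $G=V(S_0)+\sum_t\gamma^tD(x_t)$. An objective is *trivial* if $\|D\|=0$. In that case all covered trajectories from a given state have the same return. We only compare non-trivial objectives.

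**Definition 2.1** (Angle). The *standardised return* is $X=(G-V(S_0))/\sigma$, where $\sigma^2=\|D\|^2/(1-\gamma^2)$. It has mean zero and variance one. The *angle* between two objectives is the number $\theta\in[0,\pi]$ with $\cos\theta=\mathbb E[XX']$.

**Proposition 2.2.** *We have*

$$\cos\theta=\frac{\langle D,D'\rangle}{\|D\|\,\|D'\|}\cdot\frac{\sqrt{(1-\gamma^2)(1-\gamma'^2)}}{1-\gamma\gamma'},\qquad |\gamma-\gamma'|\le(1-\gamma\gamma')\sin\theta .$$

*Moreover, $\theta=0$ if and only if $\gamma=\gamma'$ and $R'$ is produced from $R$ by positive scaling, potential shaping, and a mask of uncovered transitions.*

A small angle therefore constrains both the reward function and the discount rate.

### 2.2 Disagreement and Stability

A *random comparison* draws $S_0\sim\mu_0$, and then draws two independent trajectories $\Xi_1,\Xi_2$ from $S_0$ using $\rho_0$. For a function $F$ of a trajectory, let $\Delta F=F(\Xi_1)-F(\Xi_2)$. Note that $\Delta G=\sigma\Delta X$.

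**Definition 2.3** (Disagreement). The *disagreement* of two objectives is

$$K=\Pr(\Delta G\,\Delta G'<0).$$

For $c>0$, their *robust disagreement* is

$$K_c=\inf_{\mathcal E}\ \Pr\big(\Delta X\,\Delta X'<0,\ \ |\Delta X|>c\theta,\ \ |\Delta X'|>c\theta,\ \ \Xi_1,\Xi_2\notin\mathcal E\big),$$

where $\mathcal E$ ranges over sets of trajectories with stationary probability at most $c$.

Thus $K_c\le K$. The robust version counts only reversals with a margin, and lets an adversary delete a small set of trajectories. This will allow us to handle noise and truncation.

**Definition 2.4** (Stability). A family of objectives is *$(\alpha,c)$-stable* if $K_c\ge\alpha\theta$ for every two non-trivial members.

Our conditions involve two further quantities. We let $h=1-\min(\gamma,\gamma')$, so that $1/h$ is the shorter effective horizon. We let $\kappa$ be the largest kurtosis $\mathbb E W^4/(\mathbb E W^2)^2$ of a non-zero linear combination $W$ of $X$ and $X'$.

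## 3. Stability of Trajectory Comparisons

This section states our main results. The proofs are in Appendices B and C.

### 3.1 The General Bound

**Theorem 3.1.** *For every $B\ge1$ there is a $c>0$ with the following property. In any environment, for any sampling policy and any two non-trivial objectives, if $\mu_0\le B\mu$, $\kappa\le B$ and $hT\le c$, then*

$$K\ge K_c\ge c\,\theta .$$

The constant depends only on $B$. In particular, it does not depend on the number of states or actions, or on the smallest transition probability. The condition on the horizon does not tighten as $\theta\to0$.

### 3.2 The Sharp Constant

**Theorem 3.2.** *For every $B\ge1$ and $\eta\in(0,1)$ there is a $c>0$ such that, if $\mu_0\le B\mu$, $\kappa\le3+c$ and $hT\le c$, then*

$$(1-\eta)\frac{\theta}{\pi}\ \le\ K_c\ \le\ K\ \le\ \frac{\theta}{\pi}+\eta .$$

The kurtosis conditions can be checked on single transitions. Let $\kappa_1$ be the largest value of $\mathbb E_q[w^4]/\|w\|^4$ over linear combinations $w$ of $D$ and $D'$ with $\|w\|>0$.

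**Proposition 3.3.** *There is an absolute constant $C$ such that, if $hT\le1$, then*

$$\kappa\le3+C\big(\sqrt{hT\kappa_1}+hT\kappa_1\big).$$

So Theorem 3.2 applies once the horizon is a large multiple of $T\kappa_1$. The kurtosis condition of Theorem 3.1 holds as soon as $hT\kappa_1$ is bounded. This includes sparse rewards that are collected only a few times per horizon, whose returns are far from Gaussian.

In a fixed environment, $\kappa_1$ is at most the reciprocal of the smallest positive value of $q$. No assumption on the reward functions then remains.

**Corollary 3.4.** *Fix an environment, a sampling policy with irreducible $P$, and $\eta\in(0,1)$. There are $\gamma_0<1$ and $c>0$ such that the family of all objectives with discount rate at least $\gamma_0$ is $\big((1-\eta)/\pi,\,c\big)$-stable.*

Exact identifiability is the special case $K=0$. Take a communicating environment with one initial state, and let $\rho_0$ be uniform. For $\gamma\ge\gamma_0$, the noiseless order of trajectories determines every non-trivial reward up to positive scaling, potential shaping, and a mask of unreachable transitions. The bound of Skalse et al. (2023, Theorem 3.11) is then exact.

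### 3.3 Necessity of the Assumptions

Call a two-dimensional space of rewards with a common discount rate a *reward plane* if its non-zero members are non-trivial.

**Proposition 3.5.**

1. *Every reward plane contains, for each $\theta\in[0,\pi]$, two rewards at angle $\theta$ with $K\le\theta/\pi$.*
2. *For every $\gamma=\gamma'$, there are examples with $\mu_0=\mu$, $\kappa\le6$ and $\cos\theta=3/\sqrt{10}$ in which $K$ is arbitrarily small.*
3. *For every $\gamma=\gamma'$, there are examples with $\mu_0=\mu$, $T=1$ and $\theta=\pi/4$ in which $K$ is arbitrarily small.*

Part (1) shows that $1/\pi$ cannot be improved. Parts (2) and (3) exhibit two ways for a wrong reward function to be accurate. It can use different scales in regions that the sampling policy rarely moves between, or it can place its error on events that are rarely sampled.

### 3.4 Why Discounting Suffices

Write $X'=X\cos\theta+Y\sin\theta$, with $Y$ uncorrelated with $X$. For small $\theta$, a typical reversal needs two trajectories whose values of $X$ differ by about $\theta$ while their values of $Y$ differ by about one. Near-ties in $X$ are common, by the pigeonhole principle. The danger is that the fine digits of $X$ might encode the trajectory, so that a near-tie in $X$ forces a near-tie in $Y$. This does happen for small discount rates.

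However, the exact value of $X$ reveals at most $k\log(1/\gamma)$ nats about the first $k$ transitions. We show that when $hT$ is small, a coarse rounding of $X$ already reveals almost this much, for $k$ of the order of the horizon. All the remaining digits together therefore reveal almost nothing about these transitions, and these transitions nearly determine $Y$. Hence $Y$ stays spread out however precisely $X$ is known.

## 4. Additional Results

We now derive consequences of stability. Theorem 3.1 supplies $\alpha=c$, and Theorem 3.2 and Corollary 3.4 supply $\alpha=(1-\eta)/\pi$. The proofs are in Appendix D.

A *labeller* is an arbitrary conditional distribution of a label $\ell\in\{-1,1\}$ given a pair of trajectories. It need not be transitive, and its mistakes may be systematic. The *error* of an objective is $\operatorname{err}(R)=\Pr(\ell\,\Delta G\le0)$. Throughout, $R$ is the true reward, and it is non-trivial. Ties have probability zero (Lemma B.1), so a noiseless labeller has $\operatorname{err}(R)=0$.

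### 4.1 Regret and Transfer

Consider a deployment environment with the same states and actions, but with any dynamics and initial distribution. Let $\mathcal J(\rho)$ be the expected return of $\rho$ there, and let $d_\rho$ be its normalised discounted occupancy measure on transitions.

**Theorem 4.1.** *Let $R$ and $R'$ be non-trivial members of an $(\alpha,c)$-stable family, with a common discount rate. Let $\rho$ and $\rho'$ be policies that use only covered transitions in the deployment environment, with $\mathcal J'(\rho')\ge\mathcal J'(\rho)$. Then, for every labeller,*

$$\mathcal J(\rho)-\mathcal J(\rho')\ \le\ \frac{\|D\|}{1-\gamma}\cdot\Big\|\frac{d_\rho-d_{\rho'}}{q}\Big\|\cdot\frac{\operatorname{err}(R)+\operatorname{err}(R')}{\alpha}.$$

The three factors are the scale of the true reward, the distribution shift, and the ranking error. Taking $\rho$ and $\rho'$ optimal for $R$ and $R'$ bounds the regret of optimising the learnt reward. For data derived from a $Q$-function, no comparable guarantee under new dynamics is possible (Skalse et al., 2023, Theorem 4.2).

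### 4.2 Finite Data

Let $\mathcal V$ be an $(\alpha,c)$-stable linear space of rewards with a common discount rate. Suppose that it contains $R$, and that its canonical rewards span a subspace of $L^2(q)$ of dimension $d\ge2$. The *maximum-margin estimator* minimises a fixed Euclidean norm on $\mathcal V$, subject to $\ell\,\Delta G\ge1$ on each training comparison. We write $\hat\theta$ for the angle between an estimate and $R$.

**Theorem 4.2.** *Let $N\ge d$, and let the labels be noiseless.*

1. *Given $N$ independent random comparisons, the maximum-margin estimator satisfies $\mathbb E\hat\theta\le d/(\alpha(N+1))$.*
2. *For every non-adaptive way of choosing $N$ comparisons, and every estimator, there is a non-trivial $R\in\mathcal V$ with $\mathbb E\hat\theta\ge(d-1)/(2eN)$.*

Random rollouts are thus within a constant factor of the best non-adaptive design. The rate is faster than the rate $\sqrt{d/N}$ obtained from Boltzmann comparisons (Zhu et al., 2023), even though noiseless comparisons are the more ambiguous source in the limit of infinite data.

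### 4.3 Misspecified Labellers

**Theorem 4.3.** *Let $\hat R$ minimise the number of errors on $N\ge d$ independent labelled random comparisons, among the non-trivial members of $\mathcal V$. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$.*

1. *For every labeller,*
$$\alpha\hat\theta\le3\operatorname{err}(R)+C\,\frac{d\log N+\log(1/\delta)}{N}.$$
2. *Suppose that on each pair, the labeller prefers the better trajectory with probability at least $\frac12+\omega(|\Delta X|)$, where $\omega\ge0$ is non-decreasing. Then*
$$\alpha\hat\theta\,\omega(c\hat\theta)\le C\sqrt{\frac{d+\log(1/\delta)}{N}} .$$

By part (1), mistakes on any fraction of the comparisons cost at most a proportional angle. By part (2), the estimator is consistent whenever $\omega$ is positive away from zero. It does not need to know $\omega$, and the noise may depend on any features of the two trajectories.

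### 4.4 Trajectory Fragments

Let $K^H$ be the disagreement when both returns are computed from the first $H$ transitions only. Let $\Sigma^2=\operatorname{Var}(G)/\sigma^2$.

**Theorem 4.4.** *Any two non-trivial members of an $(\alpha,c)$-stable family satisfy*

$$\theta\le\max\Big\{\frac{K^H}{\alpha},\ \sqrt{8/c^3}\,\max\big(\gamma^H\Sigma,\ \gamma'^H\Sigma'\big)\Big\}.$$

*Conversely, every reward plane contains two rewards at angle at least $(|\mathcal S||\mathcal A|)^{-2H-2}$ that order all fragments of length $H$ identically.*

For a fixed environment and discount rate, and bounded $\Sigma$ and $\Sigma'$, resolving an angle $\theta$ therefore takes fragments of length $\Theta(\log(1/\theta))$.

## 5. Discussion

### 5.1 Limitations and Future Work

Our proof uses compactness. It shows that the threshold $c$ depends only on the stated parameters, but does not compute it. Explicit values would show how much of current practice falls within the theorems.

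We also assume an irreducible sampling chain and exponential discounting. This excludes tasks with absorbing terminal states. In large environments, the kurtosis condition restricts the learnt reward as well as the true one, and Proposition 3.5 shows that some such restriction is needed. Finally, the estimator of Theorem 4.2 solves a convex program, but we do not give an efficient algorithm for the estimator of Theorem 4.3.

### 5.2 Conclusion and Implications

In long-horizon tasks, ordinal comparisons of sampled trajectories determine a reward function stably. This requires no noise model and no designed queries. The result gives held-out accuracy a quantitative meaning as a certificate for regret. It also indicates what to check before relying on that certificate: the sampled trajectories should mix within the horizon, and should regularly meet the events on which the candidate rewards differ.

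## A. Directory of Results

| Result | Content | Proof |
|---|---|---|
| Proposition 2.2 | Formula for the angle | B |
| Theorems 3.1 and 3.2 | Disagreement bounds the angle | C.1–C.5 |
| Proposition 3.3, Corollary 3.4 | Kurtosis of returns | C.6 |
| Proposition 3.5 | Sharpness and necessity | C.7 |
| Theorems 4.1–4.4 | Regret, rates, mislabelling, fragments | D |

## B. Properties of Standardised Returns

Here $\mathbb P$, $\mathbb E$ and $\|\cdot\|_2$ refer to a stationary trajectory, and $I(\cdot\,;\cdot)$ is mutual information in nats. Let $\zeta_k=(S_0,A_0,\dots,S_k)$. For a function $F$ of the trajectory, let $F^{(k)}$ be its value after the first $k$ transitions are deleted. For a sum $W=\sum_tw_t(x_t)$, let $W_{<k}$ be the sum over $t<k$. We have $X=\sum_tf_t(x_t)$ with $f_t=\gamma^tD/\sigma$, and so

$$X=X_{<k}+\gamma^kX^{(k)}.\tag{1}$$

*Proof of Proposition 2.2.* Martingale differences at different times are orthogonal. Hence $\mathbb E[XX']=\langle D,D'\rangle/(\sigma\sigma'(1-\gamma\gamma'))$, which is the formula. The inequality follows from Cauchy–Schwarz and the identity

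$$(1-\gamma\gamma')^2-(1-\gamma^2)(1-\gamma'^2)=(\gamma-\gamma')^2.$$

Thus $\theta=0$ exactly when $\gamma=\gamma'$ and $D'$ is a positive multiple of $D$ on covered transitions. Finally, $D$ is a shaping of $R$, is linear in $R$, and is unchanged on covered transitions by shaping or by a mask of uncovered transitions. ∎

**Lemma B.1** (No ties). *For a non-trivial objective, the law of $X$ given $S_0=s$ has no atoms, for any $s$.*

*Proof.* Suppose that the largest atom, over all starting states, has mass $m>0$. The set $\mathcal M$ of pairs $(s,x)$ with $\mathbb P(X=x\mid S_0=s)=m$ is finite. By (1), this probability is an average, over covered transitions $(s,a,s')$, of

$$\mathbb P\big(X=(x-f_0(s,a,s'))/\gamma\ \big|\ S_0=s'\big).$$

By maximality, all these pairs also lie in $\mathcal M$. Iterating gives $x-X_{<k}=O(\gamma^k)$ along every covered trajectory from $s$. Hence $X$ has zero variance from $s$, so $\sum_t\mathbb E[f_t(x_t)^2\mid S_0=s]=0$. Irreducibility then gives $\|D\|=0$, a contradiction. ∎

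**Lemma B.2** (Information bound). *For every $k$, we have $I(X;\zeta_k\mid S_0)\le k\log(1/\gamma)$.*

*Proof.* Let $\mathcal N$ be an independent standard Gaussian. For $\delta>0$, let $\mathrm{Ent}(\delta)$ be the differential entropy of $X+\delta\mathcal N$ given $S_0$. It is finite. It is non-decreasing in $\delta$, since adding independent noise does not decrease entropy.

By (1), the Markov property and stationarity, the differential entropy of $X+\delta\mathcal N$ given $\zeta_k$ is

$$k\log\gamma+\mathrm{Ent}(\delta/\gamma^k)\ \ge\ k\log\gamma+\mathrm{Ent}(\delta).$$

Thus $I(X+\delta\mathcal N;\zeta_k\mid S_0)\le k\log(1/\gamma)$. Now let $\delta\to0$, and use the lower semicontinuity of mutual information under weak convergence for each value of $S_0$. ∎

We next choose coordinates for a pair of objectives. By symmetry, assume that $\gamma\ge\gamma'$, so that $h=1-\gamma'$. For $0<\theta<\pi$, set

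$$Y=\frac{X'-X\cos\theta}{\sin\theta},\qquad Z=\binom XY=\sum_tz_t(x_t).$$

Then $Z$ has mean zero and identity covariance. From $f_{t+1}=\gamma f_t$ and $f'_{t+1}=\gamma'f'_t$, we obtain

$$z_{t+1}=Mz_t,\qquad M=\begin{pmatrix}\gamma&0\\(\gamma'-\gamma)\cot\theta&\gamma'\end{pmatrix},\qquad Z=Z_{<k}+M^kZ^{(k)}.\tag{2}$$

By Proposition 2.2, the lower left entry has modulus at most $1-\gamma\gamma'\le2h$. Therefore

$$\|M-\mathrm{Id}\|_{\rm op}\le3h,\tag{3}$$

however small $\theta$ is.

**Lemma B.3** (Forgetting the initial state). *For every 1-Lipschitz $\psi:\mathbb R^2\to\mathbb R$,*

$$\big\|\mathbb E[\psi(Z)\mid S_0]-\mathbb E\psi(Z)\big\|_2\le8\sqrt{hT}.$$

*The same bound holds for 1-Lipschitz functions of $X$ alone, for any $\theta$.*

*Proof.* Let $y(s)=\mathbb E[\psi(Z)\mid S_0=s]-\mathbb E\psi(Z)$. The vectors $Z_{<j}$ and $Z^{(j)}$ are uncorrelated, so (2) gives

$$\|y-P^jy\|^2\le\mathbb E|Z-Z^{(j)}|^2=4-2\operatorname{tr}M^j\le4jh.$$

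Write $y=v-Pv$ with $\|v\|\le T\|y\|$, and let $m=\lceil4T\rceil$. By telescoping,

$$\Big\|\frac1m\sum_{j<m}P^jy\Big\|\le\frac{2\|v\|}m\le\frac{\|y\|}2.$$

Each $j<m$ is less than $4T$, so $\|y\|\le4\sqrt{hT}+\|y\|/2$. For $X$ alone, use (1) in place of (2). ∎

## C. Proofs for Section 3 Results

### C.1 Reduction to a Sequence

Suppose that Theorem 3.1, or the lower bound in Theorem 3.2, fails. Then there is a counterexample for each $c=1/n$. This gives instances with $\theta_n>0$, $h_nT_n\to0$, $\mu_0\le B\mu$ and bounded $\kappa_n$, together with sets $\mathcal E_n$ of stationary probability at most $1/n$. Let $\tilde K_n$ be the probability in Definition 2.3 for $\mathcal E_n$ and $c=1/n$. To reach a contradiction, it suffices to find a subsequence along which

$$\liminf_n\frac{\tilde K_n}{\theta_n}>0,\qquad\text{and}\qquad\liminf_n\frac{\tilde K_n}{\theta_n}\ge\frac1\pi\ \text{ if }\limsup_n\kappa_n\le3.\tag{4}$$

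The upper bound in Theorem 3.2 follows by applying the lower bound to $R$ and $-R'$, which are at angle $\pi-\theta$.

We assume that $\theta_n<\pi$, and treat $\theta_n=\pi$ at the end of §C.3. Passing to a subsequence, we may assume that

$$\theta_n\to\theta_\infty,\qquad Z_n\Rightarrow Z_\infty=(X_\infty,Y_\infty),\qquad\frac{h_n}{1-\gamma_n}\to\lambda\in[1,\infty].$$

Fourth moments are bounded, so $Z_\infty$ has mean zero and identity covariance. Lemma B.3, the Markov property and stationarity show that, for any integers $k_n\ge0$,

$$\mathrm{Law}\big(Z_n^{(k_n)}\mid\zeta_{k_n}\big)\to\mathrm{Law}(Z_\infty)\quad\text{weakly, in probability.}\tag{5}$$

In particular, $Z_n^{(k_n)}$ is asymptotically independent of any tight sequence of functions of $\zeta_{k_n}$.

Write $\mathbb P_0$ and $\mathbb E_0$ for a trajectory started from $\mu_0$. Conditional laws given $S_0$ are unchanged, and $\mathbb P_0\le B\,\mathbb P$. Hence (5) also holds under $\mathbb P_0$.

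### C.2 The Limit Law

We use the following published result.

**Theorem C.1** (Urbanik, 1972; Yamazato, 1983). *Let $W$ be a random vector in $\mathbb R^d$ whose law is not carried by an affine hyperplane. Let $Q$ be a real matrix whose eigenvalues have positive real parts. Suppose that for every $u>0$, $W$ has the same law as $A_u+e^{-uQ}W$ for some $A_u$ independent of $W$. Then the law of $W$ is infinitely divisible and absolutely continuous.*

**Lemma C.2.** *$Z_\infty$ is infinitely divisible and has a density. If $\limsup\kappa_n\le3$, then it is a standard Gaussian.*

*Proof.* Suppose first that $\lambda<\infty$. By (3), along a further subsequence, $(\mathrm{Id}-M_n)/(1-\gamma_n)$ converges to a matrix $Q$ with eigenvalues $1$ and $\lambda$. For $k_n=\lfloor u/(1-\gamma_n)\rfloor$, we have

$$M_n^{k_n}\to e^{-uQ}.\tag{6}$$

The vectors $Z_{n,<k_n}$ are bounded in $L^2$. Taking a limit in (2) and using (5) verifies the hypothesis of Theorem C.1.

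Now suppose that $\lambda=\infty$. Proposition 2.2 gives $\cos\theta_n\to0$, so $\|Y_n-X_n'\|_2\to0$. Choose $m_n$ with $\gamma_n^{m_n}\to1$ and $(\gamma'_n)^{m_n}\to0$. Then

$$\|X_n-X_n^{(m_n)}\|_2\to0,\qquad\|X'_n-X'_{n,<m_n}\|_2\to0.$$

By (5), $X_\infty$ and $Y_\infty$ are independent. Taking limits in (1) for each objective separately shows that each coordinate satisfies the hypothesis of Theorem C.1 with $Q=1$. Thus $Z_\infty$ satisfies it with $Q=\mathrm{Id}$.

Finally, if $\limsup\kappa_n\le3$, then Fatou's lemma shows that every linear functional of $Z_\infty$ has non-positive fourth cumulant. The fourth cumulant of an infinitely divisible law is the fourth moment of its Lévy measure. Each such Lévy measure therefore vanishes, and $Z_\infty$ is Gaussian. ∎

We write $p$ for the density of $X_\infty$.

### C.3 Angles Bounded Away from Zero

Suppose that $\theta_\infty>0$. By (5) with $k_n=0$, the pair $(Z_n(\Xi_1),Z_n(\Xi_2))$ converges in law to two independent copies of $Z_\infty$. Deleting $\mathcal E_n$ costs at most $2B/n$, and the required margins tend to zero. By the portmanteau theorem,

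$$\liminf_n\tilde K_n\ge\Pr\big(\Delta X_\infty\,(\Delta X_\infty\cos\theta_\infty+\Delta Y_\infty\sin\theta_\infty)<0\big).$$

The event says that $\Delta Z_\infty$ lies in an open double wedge of angle $\theta_\infty$. The density of $\Delta Z_\infty$ is bounded below near the origin. Indeed, it dominates the autocorrelation of the density of $Z_\infty$ capped at one, which is continuous and positive at the origin. So the probability is positive. In the Gaussian case it equals $\theta_\infty/\pi$, by rotation invariance. This proves (4).

If $\theta_n=\pi$ along a subsequence, then $X_n'=-X_n$. The same arguments, with $X_n$ in place of $Z_n$ and (1) in place of (2), give a limit with a density. Hence $\tilde K_n\to1$, and (4) holds again.

### C.4 The Fine Digits of the Return

From now on, $\theta_n\to0$. Proposition 2.2 then gives $\lambda=1$, so (6) is available. The next lemma says that the exact value of $X_n$ predicts $Y_n$ no better than a fixed rounding of it does. A *step function* is a function that is constant on each of finitely many intervals partitioning $\mathbb R$.

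**Lemma C.3** (Decoupling). *Let $\psi:\mathbb R\to[-1,1]$ be 1-Lipschitz, and let $\bar\psi(x)=\mathbb E[\psi(Y_\infty)\mid X_\infty=x]$. For every $\varepsilon>0$ there is a step function $\psi_\varepsilon$ such that*

$$\mathbb E|\psi_\varepsilon(X_\infty)-\bar\psi(X_\infty)|\le\varepsilon,\qquad\limsup_n\mathbb E\big|\mathbb E[\psi(Y_n)\mid S_0,X_n]-\psi_\varepsilon(X_n)\big|\le\varepsilon .$$

*Proof.* Choose $u$ so that $e^{-uQ}$ has Frobenius norm at most $\varepsilon/4$, and let $k=k_n$ be as in (6). By (2),

$$\|Y_n-Y_{n,<k}\|_2\le\varepsilon/4+o(1).\tag{7}$$

By (1) and (5), every subsequential limit $(A,X^*)$ of $(X_{n,<k},X_n^{(k)})$ has independent coordinates. Both $X^*$ and $X^\circ=A+e^{-u}X^*$ have density $p$. The characteristic function of an infinitely divisible law has no zeros, so this determines the law of $A$. Hence the whole sequence converges.

*Step 1: the limit attains the information bound.* We claim that $I(X^\circ;A)=u$. The log-likelihood ratio of the joint law to the product law is

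$$u+\log p(X^*)-\log p(X^\circ).$$

Like every log-likelihood ratio, it has an integrable negative part. Clip $\log p$ to $[-m,m]$. The resulting difference has mean zero, because $X^*$ and $X^\circ$ have the same law. As $m\to\infty$, its positive and negative parts increase to those of $\log p(X^*)-\log p(X^\circ)$. These therefore have equal, finite means, which proves the claim.

*Step 2: a rounding nearly attains it.* Take nested finite partitions of $\mathbb R$ into intervals, which generate the Borel sets and whose endpoints are not atoms of $A$. Write $[x]$ for the cell containing $x$. For a sufficiently fine partition, we have

$$I([X^\circ];[A])\ge u-\varepsilon^2/8.$$

By martingale convergence, we can also arrange that

$$\psi_\varepsilon(x)=\mathbb E\big[\psi(Y_\infty)\ \big|\ [X_\infty]=[x]\big]$$

satisfies the first inequality of the lemma. Here we set $\psi_\varepsilon=0$ on null cells. Fix such a partition.

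By (5) with $k_n=0$, we have $I([X_n];S_0)\to0$. Both $S_0$ and $X_{n,<k}$ are functions of $\zeta_k$, so

$$I([X_n];\zeta_k\mid S_0)\ \ge\ I([X_n];[X_{n,<k}])-I([X_n];S_0)\ \ge\ u-\varepsilon^2/8-o(1).$$

*Step 3: little information remains.* Lemma B.2 gives $I(X_n;\zeta_k\mid S_0)\le u+o(1)$. By the chain rule,

$$I\big(X_n;\zeta_k\ \big|\ S_0,[X_n]\big)\le\varepsilon^2/8+o(1).$$

Apply Pinsker's and Jensen's inequalities. The conditional laws of $\zeta_k$ given $(S_0,X_n)$ and given $(S_0,[X_n])$ have expected $\ell^1$ distance at most $\varepsilon/2+o(1)$. Since $Y_{n,<k}$ is a function of $\zeta_k$, two applications of (7) give

$$\mathbb E\Big|\mathbb E[\psi(Y_n)\mid S_0,X_n]-\mathbb E\big[\psi(Y_n)\mid S_0,[X_n]\big]\Big|\le\varepsilon+o(1).$$

Finally, $\mathbb E[\psi(Y_n)\mid S_0,[X_n]]-\psi_\varepsilon(X_n)\to0$ in $L^1$. This follows from (5) with $k_n=0$, applied to each of the finitely many cells. ∎

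We also need $X_n$ to be locally uniform at any scale. Given positive widths $w_n\to0$, write

$$X_n=w_n(J_n+U_n),\qquad J_n\in\mathbb Z,\quad U_n\in[0,1).$$

**Lemma C.4** (Local uniformity). *For any such widths and any $t\in[0,1]$,*

$$\mathbb E\big|\mathbb P(U_n<t\mid S_0,J_n)-t\big|\to0.$$

*Proof.* For a probability measure $\nu$ on $\mathbb R$, let

$$\Gamma(\nu)=\sup_{a\in\mathbb R}\ \sum_{j\in a+\mathbb Z}\big|\nu[j,j+t)-t\,\nu[j,j+1)\big|.$$

This functional is convex, invariant under translation, and at most one. The quantity in the lemma is at most $\mathbb E\,\Gamma(\mathrm{Law}(X_n/w_n\mid S_0))$.

Fix $L>0$. Since $w_n\to0$ and $\gamma_n\to1$, there are integers $m_n\ge0$ with $\gamma_n^{m_n}/w_n\to L$. Let $\nu_n$ be the conditional law of $\gamma_n^{m_n}X_n^{(m_n)}/w_n$ given $\zeta_{m_n}$. By (1), the law of $X_n/w_n$ given $\zeta_{m_n}$ is a translate of $\nu_n$. By convexity, the quantity in the lemma is therefore at most $\mathbb E\,\Gamma(\nu_n)$.

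Let $\nu$ be the law of $LX_\infty$. It has no atoms, so (5) shows that the Kolmogorov distance $d_{\rm Kol}(\nu_n,\nu)$ tends to zero in probability. At most $2b+2$ cells meet $[-b,b]$, and any other cell contributes at most its mass. Hence

$$\Gamma(\nu_n)\le\Gamma(\nu)+4(2b+2)\,d_{\rm Kol}(\nu_n,\nu)+\nu_n\{|x|>b\}.$$

Letting $n\to\infty$ and then $b\to\infty$ gives $\limsup_n\mathbb E\,\Gamma(\nu_n)\le\Gamma(\nu)$.

If $p_L$ is the density of $\nu$, then each term in $\Gamma(\nu)$ equals

$$\Big|\int_j^{j+t}\!\int_j^{j+1}\big(p_L(x)-p_L(y)\big)\,dy\,dx\Big|.$$

Thus $\Gamma(\nu)\le2\sup_{|v|\le1/L}\|p-p(\cdot+v)\|_{L^1(\mathbb R)}$. This tends to zero as $L\to\infty$. ∎

### C.5 Counting Reversals

Fix $L>0$, and take $w_n=L\tan\theta_n$. Define

$$\Lambda_n=\mathrm{Law}\big((U_n,Y_n)\mid S_0,J_n\big),\qquad e_n=\mathbb P(\mathcal E_n\mid S_0,J_n),$$

and let $\Lambda(x)=\mathrm{Unif}[0,1]\otimes\mathrm{Law}(Y_\infty\mid X_\infty=x)$. We claim that under $\mathbb P_0$,

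$$(w_nJ_n,\ \Lambda_n,\ e_n)\Rightarrow(X_\infty,\ \Lambda(X_\infty),\ 0),\tag{8}$$

where probability measures carry the weak topology.

First, $\mathbb E_0e_n\le B/n$ and $|X_n-w_nJ_n|\le w_n$. Also $X_n\Rightarrow X_\infty$ under $\mathbb P_0$, by (5). Next, take a test function $\mathbf 1\{U<t\}\psi(Y)$, with $\psi$ as in Lemma C.3. Its integral against $\Lambda_n$ is

$$\mathbb E\big[\mathbf 1\{U_n<t\}\,\mathbb E[\psi(Y_n)\mid S_0,X_n]\ \big|\ S_0,J_n\big].$$

With probability tending to one, $\psi_\varepsilon$ is constant on $[w_nJ_n,w_n(J_n+1))$. By Lemmas C.3 and C.4, the integral is therefore within $B\varepsilon+o(1)$ of $t\,\psi_\varepsilon(X_n)$ in $L^1(\mathbb P_0)$. Letting $n\to\infty$ and then $\varepsilon\to0$, we see that it converges in law to $t\,\bar\psi(X_\infty)$. This convergence is joint with that of $X_n$, and joint over finitely many test functions. Linear combinations of these test functions approximate every compactly supported continuous function uniformly on $[0,1)\times\mathbb R$, and $Y_n$ is tight. This proves (8).

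If two trajectories have the same value of $J_n$, then

$$\Delta X_n=\tan\theta_n\cdot L\Delta U_n,\qquad\Delta X_n'=\sin\theta_n\cdot(L\Delta U_n+\Delta Y_n).$$

For $\delta>0$, let $\Pi_\delta(\Lambda)$ be the probability that, for two independent draws from $\Lambda$, the numbers $L\Delta U$ and $L\Delta U+\Delta Y$ have opposite signs and both exceed $\delta$ in modulus. This is an open condition, so $\Pi_\delta$ is lower semicontinuous. Put

$$r_n=\big(\Pi_\delta(\Lambda_n)-2e_n\big)_+,\qquad m_n(s,j)=\mathbb P(J_n=j\mid S_0=s).$$

Here $r_n$ is a function of $(S_0,J_n)$. For large $n$, we have $\delta\sin\theta_n>\theta_n/n$. Counting only pairs with the same value of $J_n$ then gives

$$\tilde K_n\ge\sum_{s,j}\mu_0(s)\,m_n(s,j)^2\,r_n(s,j).$$

Let $\phi\ge0$ be continuous with compact support. Apply the inequality $m^2r/w\ge2m\sqrt r\,\phi(jw)-w\,\phi(jw)^2$ to each term, to get

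$$\frac{\tilde K_n}{w_n}\ge2\,\mathbb E_0\big[\sqrt{r_n}\,\phi(w_nJ_n)\big]-w_n\sum_j\phi(jw_n)^2.$$

By (8) and lower semicontinuity, the lower limit of the right side is at least

$$2\int g\phi-\int\phi^2,\qquad\text{where } g(x)=p(x)\sqrt{\Pi_\delta(\Lambda(x))}.$$

Let $\phi$ approach $\min(g,b)$ in $L^2(\mathbb R)$, and then let $b\to\infty$. Since $w_n/\theta_n\to L$, we obtain

$$\liminf_n\frac{\tilde K_n}{\theta_n}\ge L\int p(x)^2\,\Pi_\delta(\Lambda(x))\,dx.$$

Write $\mathbb E_x$ for expectation over two independent draws from $\Lambda(x)$. Then $\Delta U$ has density $(1-|v|)_+$ and is independent of $\Delta Y$. Opposite signs occur exactly when $L\Delta U$ lies strictly between $0$ and $-\Delta Y$. So as $\delta\downarrow0$,

$$L\,\Pi_\delta(\Lambda(x))\ \uparrow\ \mathbb E_x\int_0^{|\Delta Y|}(1-v/L)_+\,dv .$$

Letting $L\to\infty$ and using monotone convergence, we conclude that

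$$\liminf_n\frac{\tilde K_n}{\theta_n}\ \ge\ \int p(x)^2\,\mathbb E_x|\Delta Y|\,dx .$$

The right side is positive, because $Z_\infty$ has a density. If $Z_\infty$ is a standard Gaussian, it equals

$$\frac1{2\sqrt\pi}\cdot\frac2{\sqrt\pi}=\frac1\pi .$$

This proves (4), and hence Theorems 3.1 and 3.2. ∎

### C.6 The Kurtosis of Returns

*Proof of Proposition 3.3.* Put $\varepsilon=hT\kappa_1$. Let $W=\sum_tw_t(x_t)$ be a linear combination of $X$ and $X'$ with variance one. Then $\sum_t\|w_t\|^2=1$. By (2) and (3),

$$\sum_t\|w_{t+1}-w_t\|^2\le9h^2.$$

If $\theta\in\{0,\pi\}$, then $W=\pm X$, and this bound is immediate.

Let $v_t=\mathbb E[w_t(x_t)^2\mid S_t]$ and $\Omega=\sum_tv_t$, so that $\mathbb E\Omega=1$. We first show that

$$\|\Omega-1\|_2\le64\sqrt\varepsilon.\tag{9}$$

Expand $w_t=\sum_ia_{ti}e_i$ in an orthonormal basis of the span of $D$ and $D'$. Then $\Omega-1$ is a sum of at most four expressions $\sum_t\beta_ty(S_t)$, where

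$$\beta_t=a_{ti}a_{tj},\qquad y(s)=\mathbb E[e_i(x_0)e_j(x_0)\mid S_0=s]-\langle e_i,e_j\rangle.$$

Cauchy–Schwarz gives $\|y\|\le\sqrt{\kappa_1}$, $\sum|\beta_t|\le1$ and $\sum|\beta_{t+1}-\beta_t|\le6h$. Hence $\sup|\beta_t|\le6h$ and $\sum\beta_t^2\le6h$.

Write $y=g-Pg$ with $\|g\|\le T\|y\|$. Then

$$y(S_t)=\big(g(S_t)-g(S_{t+1})\big)+\big(g(S_{t+1})-Pg(S_t)\big).$$

The second bracket is a martingale difference with variance $\|g\|^2-\|Pg\|^2\le2T\|y\|^2$. Summing the first bracket by parts, we find that

$$\Big\|\sum_t\beta_ty(S_t)\Big\|_2\le\big(12hT+\sqrt{12hT}\big)\|y\|\le16\sqrt\varepsilon,$$

which proves (9).

Now let

$$m=\mathbb EW^4,\qquad a=\sum_t\mathbb E[W_{<t}^2v_t],\qquad b=\sum_t\mathbb E[w_t(x_t)^4].$$

We have $b\le\kappa_1\sup_t\|w_t\|^2\le12\varepsilon$. Expanding the increments of $W_{<t}^4$ and using Cauchy–Schwarz gives

$$m\le6a+4\sqrt{ab}+b.$$

Also, $\mathbb E[W^2\mid\zeta_t]=W_{<t}^2+\mathbb E[\sum_{j\ge t}v_j\mid\zeta_t]$. Multiplying by $v_t$ and summing gives

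$$\mathbb E[W^2\Omega]\ge a+\tfrac12\mathbb E\Omega^2\ge a+\tfrac12.$$

By (9), it follows that $a\le\frac12+64\sqrt{\varepsilon m}$. These inequalities first give $m=O(1+\varepsilon)$. Substituting this back gives $m\le3+O(\sqrt\varepsilon+\varepsilon)$. ∎

*Proof of Corollary 3.4.* Take $B=\max_s\mu_0(s)/\mu(s)$. Let $q_{\min}$ be the smallest positive value of $q$. Then $w^2\le\|w\|^2/q_{\min}$ on covered transitions, so $\kappa_1\le1/q_{\min}$ for every pair of objectives. For small enough $h$, Proposition 3.3 verifies the hypotheses of Theorem 3.2. ∎

### C.7 Sharpness

*Proof of Proposition 3.5.* For (1), take orthonormal standardised returns $X,Y$ from the plane, and let $X_\varphi=X\cos\varphi+Y\sin\varphi$. For any fixed pair of trajectories, the proportion of angles $\varphi$ with $\Delta X_\varphi\,\Delta X_{\varphi+\theta}<0$ is at most $\theta/\pi$. So the average of $K$ over $\varphi$ is at most $\theta/\pi$.

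For (2), take states $\{1,2\}$ and uniformly random actions $a\in\{-1,1\}$. The state switches with probability $\delta$ at each step, independently of the action. Let $R=a$ and $R'=sa$. Both rewards are canonical, and $\cos\theta=3/\sqrt{10}$.

Any combination of the returns has the form $W=\sum_t\gamma^tA_ty(S_t)$. Conditioning on the states and using Jensen's inequality gives

$$\mathbb EW^4\le\frac{3\,\mathbb E\,y(S_0)^4}{(1-\gamma^2)^2}\le6(\mathbb EW^2)^2.$$

As $\delta\to0$, we have $\Delta G'-S_0\Delta G\to0$ in probability. The law of $\Delta G$ has no atoms and does not depend on $\delta$. Hence $K\to0$.

For (3), take one state and actions $(a,b)$ with independent coordinates. Let $a$ be a uniform sign. Let $b=\pm\delta^{-1/2}$ with probability $\delta/2$ each, and let $b=0$ otherwise. For $R=a$ and $R'=a+b$, we have $\theta=\pi/4$ and $\mathbb E|G'-G|\le\sqrt\delta/(1-\gamma)$. As before, $K\to0$ as $\delta\to0$. ∎

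## D. Proofs for Section 4 Results

If two objectives rank a pair in opposite ways, then one of them contradicts the label. In an $(\alpha,c)$-stable family, we therefore have

$$\alpha\theta\le K\le\operatorname{err}(R)+\operatorname{err}(R').\tag{10}$$

*Proof of Theorem 4.1.* Let $y=(d_\rho-d_{\rho'})/q$. Under any dynamics, potential shaping shifts the values of all policies by the same amount. Hence $(1-\gamma)(\mathcal J(\rho)-\mathcal J(\rho'))=\langle y,D\rangle$, and likewise $\langle y,D'\rangle\le0$. Therefore

$$\frac{\langle y,D\rangle}{\|D\|}\le\Big\langle y,\ \frac D{\|D\|}-\frac{D'}{\|D'\|}\Big\rangle\le2\sin(\theta/2)\,\|y\|\le\theta\,\|y\|.$$

Now apply (10). ∎

*Proof of Theorem 4.2.* For (1), we use the classical leave-one-out argument (Vapnik, 1998). By Lemma B.1, the constraints are almost surely feasible, and any feasible reward is non-trivial. Each constraint depends only on the canonical reward, so the constraint vectors span at most $d$ dimensions.

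Given $N+1$ comparisons, the optimum is a non-negative combination of active constraint vectors. By Carathéodory's theorem, at most $d$ of them are needed. Deleting any other comparison leaves the optimum unchanged, so the deleted comparison is still ranked correctly. By exchangeability, the estimator trained on $N$ comparisons has expected error at most $d/(N+1)$. Now apply (10).

For (2), choose a $d$-dimensional subspace of $\mathcal V$ on which $R\mapsto\|D\|$ is a norm. Draw $R$ uniformly from its unit sphere. Condition on the chosen comparisons and on any randomness in the estimator.

Each comparison that depends on $R$ reports the side of a hyperplane through the origin. Together, these hyperplanes cut the sphere into at most $2(eN/(d-1))^{d-1}$ regions (Cover, 1965), and the estimate is constant on each region. The rewards within angle $t<\pi/2$ of a given estimate lie in a cap of measure at most $\frac12\sin^{d-1}t$. With $t_0=(d-1)/(eN)$, it follows that

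$$\Pr(\hat\theta\le t)\le(t/t_0)^{d-1}\le t/t_0\qquad\text{for }t\le t_0.$$

Hence the average of $\mathbb E\hat\theta$ over $R$ is at least $t_0/2$. ∎

*Proof of Theorem 4.3.* The rankings induced by $\mathcal V$ are halfspaces in $d$ dimensions. The relative Vapnik–Chervonenkis bound (Boucheron et al., 2005, §5.1) gives

$$\operatorname{err}(\hat R)\le2\operatorname{err}(R)+C\,\frac{d\log N+\log(1/\delta)}N$$

with probability at least $1-\delta$. Together with (10), this proves (1).

For (2), let $R'\in\mathcal V$ be non-trivial. Ties have probability zero. On each pair that $R'$ reverses, its conditional error exceeds that of $R$ by at least $2\omega(|\Delta X|)$. On all other pairs, the two conditional errors agree. Thus

$$\operatorname{err}(R')-\operatorname{err}(R)\ge2\,\omega(c\theta)\,K_c\ge2\alpha\theta\,\omega(c\theta).$$

The uniform Vapnik–Chervonenkis bound (Boucheron et al., 2005, §3) gives

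$$\operatorname{err}(\hat R)-\operatorname{err}(R)\le C\sqrt{(d+\log(1/\delta))/N}$$

with probability at least $1-\delta$, which completes the proof. ∎

*Proof of Theorem 4.4.* Suppose that $\theta$ exceeds the second term in the maximum. The truncated return is $G-\gamma^HG^{(H)}$. Let $\mathcal E$ be the set of trajectories on which

$$\gamma^H\big|G^{(H)}-\mathbb EG\big|>c\theta\sigma/2,$$

or on which the corresponding inequality holds for the second objective. By Chebyshev's inequality,

$$\mathbb P(\mathcal E)\le\frac{4\big(\gamma^{2H}\Sigma^2+\gamma'^{2H}\Sigma'^2\big)}{c^2\theta^2}\le c.$$

For two trajectories outside $\mathcal E$, truncation changes $\Delta G$ by at most $c\theta\sigma$, and $\Delta G'$ by at most $c\theta\sigma'$. Every reversal counted in Definition 2.3 for this $\mathcal E$ therefore survives truncation. Hence $K^H\ge K_c\ge\alpha\theta$.

For the converse, there are at most $m=(|\mathcal S||\mathcal A|)^{H+1}$ fragments of length $H$. Each pair of fragments is tied either throughout the reward plane or on one line through the origin. These lines cut the plane into at most $m^2$ open sectors, and the order of the fragments is constant on each sector. Some sector contains two rewards at angle at least $m^{-2}$. ∎
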